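# Optimal Risk Bounds for Large Margin Alignment with a Single Weight Vector

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many examples are needed to learn a linear alignment function. Keshet, Shalev-Shwartz, Singer and Chazan bounded the risk of their learned function by a hinge loss plus a term of order $1/\sqrt m$, where $m$ is the sample size. Under the same assumptions, we give a polynomial-time algorithm that also returns one weight vector and uses the same decoder. With probability $1-\delta$, its risk exceeds the smallest expected hinge loss in the ball of radius $B$ by**

$$O\!\left(\frac{\min\{n,\;B\sqrt n,\;B\sqrt m\}+\ln(1/\delta)}{m}\right),$$

**where $n$ is the number of features. The bound holds for every bounded cost, needs no separability or noise condition, and does not depend on the number of possible alignments. We prove a matching lower bound for all learners. The term $n$ uses the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture. With an earlier published estimate it becomes $n\sqrt{\ln(n+1)}$.**

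***Index Terms*—Fast rates, forced alignment, large margin methods, log-concave sampling, structured prediction.**

## I. Introduction

This paper concerns the problem of learning to assign start times to the events that tag a signal, such as the phonemes of an utterance or the notes of a performance. In the discriminative approach of Keshet *et al.* [1], each timing sequence receives a score that is linear in $n$ features, and the sequence with the highest score is predicted. The main guarantee [1, Theor. 2] bounds the risk by the training hinge loss of the support vector machine (SVM) solution $w^\star$ plus

$$O\!\left(\frac{\|w^\star\|^2+\sqrt{\ln(2/\delta)}}{\sqrt m}+\sqrt{\frac{\ln(2m/\delta)}{m_v}}\right),\tag{1}$$

where $m$ and $m_v$ are the sizes of the training and validation sets. We replace this remainder by one of optimal order. For a fixed number of features (the two systems in [1] use seven and ten), it decays as $1/m+1/m_v$, however large the norm bound on the competing vector is.

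Later margin bounds for structured prediction [2], [3] allow losses smaller than the hinge loss, but their rate on noisy data remains $1/\sqrt m$. Rates close to $1/m$ are known for noiseless data [4], [5]. The closest work on noisy data exploits the gap between the cost and its surrogate. Van der Hoeven [6] obtained in this way a horizon-free online bound for the multiclass hinge loss. That bound grows linearly with the number of classes, which is exponential in alignment. Sakaue *et al.* [7], [8] extended the method to structured outputs with smooth surrogates, and [7] notes the difficulty of including the hinge loss. All of these methods randomize their predictions. Optimal $O(\sqrt n)$ regret is also known for inverse linear optimization [9], [10], where the objective is a score shortfall rather than a task cost. To our knowledge, no $1/m$ bound against the structured hinge loss was known for general costs without dependence on the number of outputs.

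Our method rests on a property of the segment between two weight vectors. When their hinge losses differ, the two points that trisect the segment have an average cost below the average of those losses. We use this gain to pay for the instability of learning. Turning disagreement into a gain is the idea behind star aggregation [11] and fast rates with abstention [12], although here the output stays in the original class. We draw the endpoints from a regularized Gibbs distribution, as used in private optimization [13], and analyze its stability in the spirit of [14]. The high-probability bound uses the forward and backward martingales of [15], subsamples in the manner of [16], and Feige's inequality [17].

Section II fixes the setting and Section III states the trisection inequality. Section IV presents the algorithm and its guarantees, Section V discusses its running time, and Section VI concludes. All proofs are in the Appendix.

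## II. The Alignment Problem

An input $x$ consists of a signal and an event sequence, and has a finite set of admissible timing sequences. An example is a pair $z=(x,y)$, where $y$ is the true timing sequence. We keep the assumptions of [1, Theor. 2]. The features $\phi(x,y)\in\mathbb R^n$ have norm at most $1/2$, and the cost satisfies $0\le\gamma(y,y')\le1$ and $\gamma(y,y)=0$.

A vector $w$ defines the alignment function $f_w(x)=\arg\max_{y'}w\cdot\phi(x,y')$, with ties broken by any fixed rule. We write $\gamma(w;z)=\gamma(y,f_w(x))$. The hinge loss is

$$\ell(w;z)=\max_{y'}\big\{\gamma(y,y')+w\cdot(\phi(x,y')-\phi(x,y))\big\}.\tag{2}$$

It is nonnegative, convex and 1-Lipschitz in $w$. We also use the clipped loss $h(w;z)=\min\{\ell(w;z),3\}$. For $z$ drawn from an unknown distribution $Q$, let

$$\operatorname{risk}(f_w)=\mathbb E\,\gamma(w;z),\qquad L(w)=\mathbb E\,\ell(w;z),$$

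$$H(w)=\mathbb E\,h(w;z),\qquad d(v,v')=\mathbb E\,|h(v;z)-h(v';z)|.$$

Throughout, $a_\pm=\max\{\pm a,0\}$, and $C$ denotes an absolute constant whose value may change between occurrences.

## III. A Gap Between Cost and Hinge Loss

The analysis in [1] uses the inequality $\gamma(w;z)\le\ell(w;z)$. The following lemma improves on it by considering two vectors together.

*Lemma 1:* Let $p=(2v+v')/3$ and $p'=(v+2v')/3$. Fix an example $z$ and put $a=h(v;z)$ and $a'=h(v';z)$. Then $\gamma(p;z)$ and $\gamma(p';z)$ are both at most $\max\{a,a'\}$, and

$$\frac{\gamma(p;z)+\gamma(p';z)}2\le\frac{a+a'}2-\frac{|a-a'|}6.\tag{3}$$

The points $p$ and $p'$ do not depend on $z$. One of them therefore has risk at most $(H(v)+H(v'))/2-d(v,v')/6$.

## IV. A Sampling Algorithm

Let $\psi\ge1$ be an upper bound on the KLS constant of $\mathbb R^n$. This means that

$$\mathbb E_\mu|G|\le\psi\,\sigma\,\mathbb E_\mu\|\nabla G\|\tag{4}$$

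whenever $\mu$ is a log-concave density with variance at most $\sigma^2$ in every direction and $G$ is locally Lipschitz with median zero. Klartag [18, Theor. 1.2] proved that one may take $\psi=C\sqrt{\ln(n+1)}$. Recent preprints prove a dimension-free Poincaré inequality for isotropic log-concave measures [19, Theor. 1.1], [20]. By [18, (1.4)], this allows $\psi=C$. We keep $\psi$ explicit to show where these results enter.

Given a parameter $B\ge1$, define

$$\Lambda=\min\{\psi n,\;B\sqrt n,\;B\sqrt m\},\qquad \Delta(u)=\Big(1+\frac{\|u\|^2}{B^2}\Big)\Lambda .$$

Set $\lambda=\Lambda/B^2$ and $\eta=cn/\Lambda$, where $c$ is a small absolute constant. For a sequence $S$ of examples, consider the SVM objective

$$F_S(w)=\sum_{z\in S}\ell(w;z)+\frac\lambda2\|w\|^2 .$$

If $\Lambda=B\sqrt m$, let $\pi_S$ be the point mass at the minimizer of $F_S$. Otherwise, let $\pi_S$ have density proportional to $e^{-\eta F_S}$.

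The *basic rule* draws $v$ and $v'$ independently from $\pi_S$ and returns $(2v+v')/3$. This suffices for a bound in expectation. For a bound with high probability, the algorithm in Fig. 1 generates many endpoints and selects a pair on the validation set. There, $\hat H$ and $\hat d$ are the validation averages corresponding to $H$ and $d$, and $C_1\ge1$ is a large absolute constant.

> **Input:** $m$ training examples; $m_v$ validation examples; $B\ge1$; $\delta\in(0,1/2]$.
>
> **Initialize:** Set $k=\lceil4\ln(8/\delta)\rceil$, $b=2\lfloor m/(104k)\rfloor$ and $N=kb$. If $b=0$, return $0$. Form two disjoint groups of training examples, each made of $26k$ blocks of length $b$.
>
> **For** each group and each set $I$ of $k$ of its blocks:
>
> 1. Interleave these blocks into a sequence $z_1,\dots,z_N$, listing their first elements, then their second elements, and so on.
> 2. Let $\rho_I$ be the average of $\pi_{(z_1,\dots,z_{t-1})}$ over $N/2<t\le N$.
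> 3. Draw $k(m_v+3)^2$ independent candidates from $\rho_I$. Give the $j$th candidate $v$ the penalty $r(v)=C_1(k+\ln j)/m_v$.
>
> **Select** candidates $v_1,v_2$, possibly equal, that minimize
> $$\max_{s=1,2}\big\{\hat H(v_s)+5r(v_s)\big\}-\hat d(v_1,v_2)/16 .$$
>
> **Output** whichever of $(2v_1+v_2)/3$ and $(v_1+2v_2)/3$ has the lower validation cost.

Fig. 1. The learning algorithm.

### A. Analysis

We begin with a stability property of $\pi_S$. Write $S\setminus i$ for $S$ without its $i$th example, and let $\kappa=1/256$.

*Lemma 2:* For every sequence $S=(z_1,\dots,z_t)$ with $t\le m$, every $u\in\mathbb R^n$, and all reals $a_1,\dots,a_t$,

$$\sum_{i=1}^t\mathbb E_{w\sim\pi_{S\setminus i}}\big[h(w;z_i)-\kappa|h(w;z_i)-a_i|\big]\le\sum_{i=1}^t\ell(u;z_i)+C\Delta(u).\tag{5}$$

The gain in (3) covers the term subtracted in (5). This gives a leave-one-out bound on the cost itself.

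*Theorem 1:* Let $S$ be any sequence of $m$ examples, and let $w_i$ be the output of the basic rule on $S\setminus i$. Then

$$\frac1m\sum_{i=1}^m\mathbb E\,\gamma(w_i;z_i)\le\min_u\Big\{\frac1m\sum_{i=1}^m\ell(u;z_i)+\frac{C\Delta(u)}m\Big\}.\tag{6}$$

Consequently, the expected risk of the basic rule on $m-1$ i.i.d. examples is at most the expectation of the right-hand side.

One may take $u=w^\star$ in (6), which is the benchmark of [1]. Our main result gives the same rate with high probability.

*Theorem 2:* Suppose that all training and validation examples are i.i.d. from $Q$, and let $w$ be the output of Fig. 1. With probability at least $1-\delta$,

$$\operatorname{risk}(f_w)\le\min_u\Big\{L(u)+\frac{C\Delta(u)}m\Big\}+C\Big(\frac1m+\frac1{m_v}\Big)\ln\frac1\delta .\tag{7}$$

In particular, if $m_v=m$, then

$$\operatorname{risk}(f_w)\le\min_{\|u\|\le B}L(u)+C\,\frac{\min\{\psi n,\;B\sqrt n,\;B\sqrt m\}+\ln(1/\delta)}m .\tag{8}$$

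With $B=1$, the bound (7) has the same quadratic dependence on the norm as (1), with $\sqrt{\min\{n,m\}}/m$ in place of $1/\sqrt m$. For large $B$, the remainder in (8) does not depend on $B$.

The benchmark in Theorem 2 is the expected hinge loss, because the training loss cannot serve at this rate. To see why, take zero features and the zero-one cost. Let half of the inputs have one admissible sequence, and let the others have $m$ equally likely ones. Every predictor has risk $1/2-1/(2m)$, whereas the training hinge loss falls below $1/2$ by order $1/\sqrt m$ with constant probability.

The next theorem shows that (8) with $\psi=C$ is optimal in all four parameters. Its proof rescales the classical construction of [21].

*Theorem 3:* Let $B\ge1$ and $\delta\le1/16$. Consider any learner that uses $M$ examples in total and outputs any predictor, possibly randomized. There is a problem satisfying the assumptions of Section II, with $\min_{\|u\|\le B}L(u)=0$, on which the risk of the output is at least

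$$\frac1C\min\Big\{1,\;\frac{\min\{n,\;B\sqrt n,\;B\sqrt M\}+\ln(1/\delta)}M\Big\}$$

with probability greater than $\delta$.

The proof in [1] passes through a worst-case online bound, and no such bound has the strength of (6). Take $n=2$, $y=\pm1$, $\phi(x,y)=yx/2$ and the zero-one cost. Against a deterministic online learner, choose a unit vector $x_t$ orthogonal to $\sum_{s<t}y_sx_s$ and contradict each prediction. The learner pays $m$, while some unit vector has total hinge loss $m-\sqrt m$. Against a randomized learner, run a binary search with random labels on an arc of the unit circle. The learner pays $m/2$ in expectation, while some vector of large norm has zero hinge loss. Thus deterministic prediction at rate $1/m$ and independence of $B$ are each impossible online.

## V. Efficient Implementation

The learned function is evaluated by one call to the dynamic program of [1, Sec. VI]. Under the decomposability conditions given there, the same procedure computes $\ell$ and a subgradient, so $F_S$ can be evaluated with at most $m$ calls.

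The function $F_S$ is convex, and $0\le F_S(w)-\lambda\|w\|^2/2\le m(1+\|w\|)$. Log-concave sampling [22] therefore produces a draw within total variation $\epsilon$ of $\pi_S$ in time polynomial in $n$, $m$, $\ln B$ and $1/\epsilon$. The proof of Theorem 2 leaves probability $\delta/8$ for these errors. In the point-mass case, it is enough to find the minimizer to within distance $1/\lambda$ by a deterministic solver that ignores the order of the examples. This adds at most $2\Lambda$ to (5).

The basic rule needs only two draws. Fig. 1 uses at most $2^{26k+1}k(m_v+3)^2$ draws. Its total work, counting calls to the dynamic program, is thus polynomial in $n$, $m$, $m_v$, $\ln B$ and $1/\delta$. The exponent of $1/\delta$ is large, and we do not propose Fig. 1 as a practical procedure.

## VI. Conclusion

We determined the optimal rate at which the risk of a learned alignment function can approach the best expected hinge loss. A single weight vector with the usual decoder attains this rate. The statistical argument uses nothing specific to timing sequences, so it applies to every linear structured predictor with a bounded cost. It remains open whether the same guarantee can be reached in one inexpensive pass, or in time polynomial in $\ln(1/\delta)$.

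## Appendix

### Proof of Lemma 1

If $\max\{a,a'\}=3$, both upper bounds are at least 1 and there is nothing to prove. Otherwise $a=\ell(v;z)$ and $a'=\ell(v';z)$, and the first claim follows from $\gamma\le\ell$ and convexity.

For (3), assume by symmetry that $a\le a'$. Put $g=\phi(x,f_p(x))-\phi(x,y)$, and define $g'$ in the same way from $p'$. The definition of the decoder gives $p\cdot g\ge0$ and $p'\cdot g'\ge p'\cdot g$. By (2),

$$\gamma(p;z)\le a-v\cdot g,\qquad \gamma(p';z)\le\ell(p';z)-p'\cdot g'\le\frac{a+2a'}3-p'\cdot g .$$

Since $v+p'=2p$, the two costs sum to at most $(4a+2a')/3$. This is (3). ∎

### Proof of Lemma 2

Write $\ell_i=\ell(\cdot\,;z_i)$. In the point-mass case, $F_{S\setminus i}$ is $\lambda$-strongly convex and $\ell_i$ is 1-Lipschitz, so deleting $z_i$ moves the minimizer by at most $1/\lambda$. The left side of (5) is then at most $\min F_S+t/\lambda\le F_S(u)+\Lambda$, as required.

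In the other cases, let $\nu=\pi_S$, let $\bar w$ be its mean, and set $D_i=\mathbb E_\nu[\nabla\ell_i(w)\cdot(w-\bar w)]$. Convexity gives $D_i\ge0$. Integration by parts gives $\mathbb E_\nu[\nabla F_S(w)\cdot(w-u)]=n/\eta$ for every $u$. Hence

$$\mathbb E_\nu F_S\le F_S(u)+n/\eta,\qquad \sum_iD_i\le n/\eta,$$

where the second inequality takes $u=\bar w$ and drops the nonnegative contribution of the regularizer.

Fix $i$ and omit it from the notation. Put $\mu=\pi_{S\setminus i}$, so that $\nu\propto e^{-\eta\ell}\mu$. Let $a$ be a median of $h$ under $\mu$, and let $s=\mathbb E_\mu|h-a|$. Since $s\le\mathbb E_\mu|h-a_i|$ and $n/\eta=\Lambda/c$, it suffices to prove

$$\mathbb E_\mu h\le\mathbb E_\nu\ell+D+\kappa s.\tag{9}$$

In the rest of this proof, $C$ does not depend on $c$.

**Case $\Lambda=B\sqrt n$.** Here $\eta=c\lambda$, and $-\ln\mu$ is $\sigma^{-2}$-strongly convex with $\sigma=(\eta\lambda)^{-1/2}$. For such a density, the isoperimetric inequality of Bakry and Ledoux [23] gives $\mathbb E_\mu|G|\le2\sigma\,\mathbb E_\mu\|\nabla G\|$ whenever $G$ has median zero.

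Let $X$ be $\ell$ minus its median. Applying this inequality to $\operatorname{sign}(X)|X|^{j+1}$ and iterating gives

$$\mathbb E_\mu|X|^{j+1}\le(j+1)!\,(2\sigma)^j\,\mathbb E_\mu|X| .$$

We have $\mathbb E_\mu e^{-\eta X}\ge1/2$ and $\sigma\eta=\sqrt c$, and the variables $|X|$ and $e^{\eta|X|}$ are nonnegatively correlated. For small $c$, therefore,

$$\begin{aligned}\mathbb E_\mu\ell-\mathbb E_\nu\ell&=\frac{\operatorname{Cov}_\mu(X,1-e^{-\eta X})}{\mathbb E_\mu e^{-\eta X}}\le4\,\mathbb E_\mu\big[|X|(e^{\eta|X|}-1)\big]\\&\le4\,\mathbb E_\mu|X|\sum_{j\ge1}(j+1)(2\sqrt c)^j\le\kappa\,\mathbb E_\mu|X| .\end{aligned}$$

Since $\mathbb E_\mu|X|\le\mathbb E_\mu|\ell-a|\le s+\mathbb E_\mu(\ell-h)$ and $\kappa\le1$, (9) follows.

**Case $\Lambda=\psi n$.** Here $\eta=c/\psi\le c$. We will not use the Lipschitz constant of $\ell$. We may thus change coordinates affinely so that $\nu$ has mean zero and identity covariance, which leaves (9) unchanged. We may also assume $\mathbb E_\nu\ell+D\le3$, since otherwise (9) is trivial.

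A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ [22, Lemma 5.5]. It follows that, for every vector $g$,

$$\mathbb E_\nu(g\cdot w)_+=\tfrac12\mathbb E_\nu|g\cdot w|\ge\|g\|/8.\tag{10}$$

*Step 1: bounding the gradient.* Choose $g\in\partial\ell(0)$ and set $q(w)=\ell(w)-\ell(0)-g\cdot w$. The function $q$ is convex and nonnegative, $q(0)=0$, and $\mathbb E_\nu q\le\mathbb E_\nu[\nabla q\cdot w]=D$. Since $\ell(w)\ge(g\cdot w)_+$, (10) gives $\|g\|\le24$.

Let $\|v\|\le1/16$ and $g'\in\partial q(v)$. Convexity and nonnegativity give $q(w)\ge(g'\cdot w)_+-\|g'\|/16$ for all $w$. By (10), $\|g'\|\le16D$, and so $q(v)\le g'\cdot v\le D$.

Now apply $q(v)\ge q(w)+\nabla q(w)\cdot(v-w)$ with $v$ of length $1/16$ in the direction of $\nabla q(w)$. This gives $\|\nabla q(w)\|/16\le D+\nabla q(w)\cdot w$, and hence $\mathbb E_\nu\|\nabla q\|\le32D$. For every event $E$ we conclude that

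$$\mathbb E_\nu\big[\|\nabla\ell\|\mathbf 1_E\big]\le32\,(D+\nu(E)).\tag{11}$$

*Step 2: bounding the tail of $\mu$.* Put $\varepsilon=\mathbb E_\nu(\ell-h)$, so that $D+\varepsilon\le3$. Let $A=\{\eta\ell\le1\}$ and $A'=\{1<\eta\ell\le2\}$. For small $c$, Markov's inequality gives $\nu(A^c)\le2\eta\varepsilon\le6c$. On $A\cup A'$ the densities satisfy $\mu/\mu(A)\le e^2\nu/\nu(A)\le8\nu$. In particular,

$$\mu(A')\le16\eta\varepsilon\,\mu(A)\le\mu(A)/2.\tag{12}$$

Choose a convex set $K\supseteq A$ with $\mu(K)=\min\{1,2\mu(A)\}$. We can take either $\mathbb R^n$ or a sublevel set of $\ell$, because level sets above $\inf\ell$ have measure zero. The density $\mu'=\mu(\cdot\mid K)$ is log-concave, $\mu'(A)\ge1/2$, and $\mu'\le8\nu$ on $A\cup A'$.

For a unit vector $\theta$, Chebyshev's inequality under $\nu$ gives $\mu'(|\theta\cdot w|\le6)\ge1/2-8/36>1/4$. By the density bound on the line, $\theta\cdot w$ has standard deviation at most 48 under $\mu'$. The function $G=\min\{1,(\eta\ell-1)_+\}$ has median zero under $\mu'$, so (4) and (11) yield

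$$\mu'(\eta\ell>2)\le48\psi\cdot8\eta\cdot32\,(D+\nu(A'))\le Cc\,(D+\varepsilon).\tag{13}$$

If $\mu(A)<1/2$, then (12) makes the left side at least $1/4$, which is impossible for small $c$. Hence $\mu(A)\ge1/2$ and $\mu'=\mu$. Combining (12) and (13) gives

$$\mu(A^c)\le Cc\,(D+\varepsilon).\tag{14}$$

*Step 3: comparing the means.* Let $\mu_A$ and $\nu_A$ be the two distributions conditioned on $A$. Then $\mu_A\propto e^{\eta\ell}\nu_A$ with $1\le e^{\eta\ell}\le e$. Thus $\nu_A\le2e\mu$, and also $\nu_A\le2\nu$. It follows that

$$\mathbb E_{\mu_A}h-\mathbb E_{\nu_A}h=\frac{\operatorname{Cov}_{\nu_A}(h,\,e^{\eta\ell}-e^{\eta a})}{\mathbb E_{\nu_A}e^{\eta\ell}}\le3e\eta\,\mathbb E_{\nu_A}|\ell-a|\le Cc\,(s+\varepsilon).$$

Since $h=3$ outside $A$, we have $\mathbb E_{\nu_A}h\le\mathbb E_\nu h=\mathbb E_\nu\ell-\varepsilon$. Using (14),

$$\mathbb E_\mu h\le\mathbb E_{\mu_A}h+3\mu(A^c)\le\mathbb E_\nu\ell-\varepsilon+Cc\,(s+D+\varepsilon).$$

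Choosing $c$ with $Cc\le\kappa$ proves (9). ∎

### Proof of Theorem 1

For independent $v,v'\sim\pi_{S\setminus i}$, the two trisection points have the same distribution. If $a_i$ is a median of $h(v;z_i)$, then $\mathbb E|h(v;z_i)-h(v';z_i)|\ge\mathbb E|h(v;z_i)-a_i|$. Since $\kappa\le1/6$, Lemma 1 bounds $\mathbb E\,\gamma(w_i;z_i)$ by the $i$th term on the left of (5). Summing proves (6). For i.i.d. examples, $z_i$ is independent of $w_i$, which gives the second claim. ∎

### Proof of Theorem 2

Fix a vector $u$ attaining the minimum in (7). We may assume $L(u)\le1$ and $m\ge104k$, since otherwise the bound is trivial. Then $N\ge m/104$. We use two known inequalities.

The first is the multiplicative Chernoff bound for martingales. Let $U$ be the sum of a fixed number of adapted variables in $[0,3]$, and let $\bar U$ be the sum of their conditional means. For $\theta\in(0,1]$ and $\tau>0$, with probability at least $1-2e^{-\tau}$,

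$$|U-\bar U|\le\theta\min\{U,\bar U\}+C\tau/\theta.\tag{15}$$

The second is Feige's inequality [17]. If $U$ is a sum of independent nonnegative variables, each with mean at most 1, then $\Pr(U<\mathbb EU+1)\ge1/13$.

For a candidate $v$, put $R(v)=H(v)+7r(v)$. Steps 1–3 prove the following claim. For any fixed vector $v$ and either group, with probability at least $1-3e^{-k/4}$, the group produces a candidate $v'$ with

$$R(v')-2\kappa\,d(v',v)\le L(u)+\epsilon,\qquad \epsilon=C\,\frac{\Delta(u)+k}m+C\,\frac k{m_v}.\tag{16}$$

*Step 1: from deletion to prediction.* Fix a set $I$ of blocks, and let $g(w;z)=h(w;z)-h(v;z)$. For $N/2<t\le N$, define

$$X_t^\pm=\mathbb E_{w\sim\pi_{(z_1,\dots,z_{t-1})}}\,g(w;z_t)_\pm\in[0,3].$$

In the forward filtration, the conditional means of these variables sum to $U^\pm=\frac N2\mathbb E_{w\sim\rho_I}\mathbb E_z\,g(w;z)_\pm$.

For the backward filtration, let $\mathcal G_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and by $z_{t+1},\dots,z_N$. Since $\pi_S$ ignores order, $X_t^\pm$ is $\mathcal G_{t-1}$-measurable. By exchangeability,

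$$\mathbb E[X_t^\pm\mid\mathcal G_t]=\frac1t\sum_{i\le t}\mathbb E_{w\sim\pi_{(z_1,\dots,z_t)\setminus i}}\,g(w;z_i)_\pm .$$

Let $V^\pm$ be the sums of these backward means. Apply Lemma 2 to each prefix with $a_i=h(v;z_i)$, divide by $t$, and sum. This gives

$$(1-\kappa)V^+-(1+\kappa)V^-\le Z_I+C\Delta(u),$$

where

$$Z_I=\sum_{i=1}^N\alpha_i\big(\ell(u;z_i)-h(v;z_i)\big),\qquad \alpha_i=\sum_{t=\max\{i,\,N/2+1\}}^N\frac1t .$$

Apply (15) to both signs and both filtrations, with $\theta=\kappa/6$ and $\tau=22k$. There are at most $2^{26k}$ sets $I$. With probability at least $1-e^{-k}$, all of them therefore satisfy $|V^\pm-U^\pm|\le\kappa U^\pm/2+Ck$. On this event $(1-2\kappa)U^+-(1+2\kappa)U^-\le Z_I+C(\Delta(u)+k)$, that is,

$$\frac N2\,\mathbb E_{w\sim\rho_I}\big[H(w)-H(v)-2\kappa\,d(w,v)\big]\le Z_I+C(\Delta(u)+k).\tag{17}$$

*Step 2: a favorable set of blocks.* The weights $\alpha_i$ are nonincreasing, lie in $[0,1]$, and sum to $N/2$. Put $\beta_j=\alpha_{(j-1)k+1}$. After interleaving, the $j$th element of any chosen block has weight at most $\beta_j$. Monotonicity also gives $k\sum_j\beta_j\le N/2+k$.

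The function $\xi(z)=\ell(u;z)-h(v;z)+3$ is nonnegative, with mean $\bar\xi\le4$. Call a block $(z'_1,\dots,z'_b)$ *good* if

$$\sum_j\beta_j\xi(z'_j)\le\bar\xi\sum_j\beta_j+4 .$$

By Feige's inequality, each block is good with probability at least $1/13$, independently of the others. By the Chernoff bound, at least $k$ of the $26k$ blocks are good with probability at least $1-e^{-k/4}$. For a set $I$ of good blocks, $\sum_i\alpha_i\xi(z_i)\le\bar\xi N/2+8k$. Equivalently, $Z_I\le\frac N2(L(u)-H(v))+8k$. Writing $Y(w)=H(w)-2\kappa\,d(w,v)$, we obtain from (17) that

$$\bar Y:=\mathbb E_{\rho_I}Y\le L(u)+C(\Delta(u)+k)/m.\tag{18}$$

*Step 3: a favorable draw.* Condition on the training data and fix this set $I$. Put $\zeta=14C_1/m_v$ and $W=2+(\bar Y-Y)/\zeta$. Under $\rho_I$,

$$\sum_{i\ge0}\Pr(W>i)\ge\mathbb EW=2>\sum_{i\ge0}(i+1)^{-2}.$$

Some integer $i\ge0$ thus has $\Pr(W>i)\ge(i+1)^{-2}$. The range of $Y$ has length at most 4, so $i\le m_v+2$. With probability at least $1-e^{-k}$, a candidate $v'$ of index $j\le k(i+1)^2$ has $W>i$. Since $\ln j\le k+2i$,

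$$Y(v')+7r(v')\le\bar Y+(2-i)\zeta+(k+i)\zeta=\bar Y+(k+2)\zeta .$$

Together with (18), this proves (16).

*Step 4: a favorable pair.* In each group, consider a candidate minimizing $R$. It is independent of the other group, so we may apply the claim to the other group with this candidate as $v$. Both applications succeed with probability at least $1-6e^{-k/4}$. Let $v$ be the minimizer with the smaller value of $R$, and let $v'$ be the candidate supplied for it by (16). Then $R(v)\le R(v')$, and therefore

$$\frac{R(v)+R(v')}2-\frac{d(v,v')}{128}\le L(u)+\epsilon.\tag{19}$$

*Step 5: validation.* Condition on all candidates. For each ordered pair $(v,v')$, with draw indices $j$ and $j'$, consider the functions $(h(v;\cdot)-h(v';\cdot))_+$ and

$$\Gamma_{v,v'}=\max\{h(v;\cdot),h(v';\cdot)\}-\gamma\big((2v+v')/3;\cdot\big).$$

Both take values in $[0,3]$, by Lemma 1. Apply (15) to them with $\theta=1/32$ and $\tau=40k+2\ln j+2\ln j'$. The total failure probability is at most $4(2^{26k+1}\pi^2/6)^2e^{-40k}\le e^{-k}$. Outside this event, and for $C_1$ large enough, each such function $g$ satisfies

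$$|\mathbb Eg-\hat{\mathbb E}g|\le\hat{\mathbb E}g/32+(r(v)+r(v'))/2,$$

where $\hat{\mathbb E}$ is the validation average. In particular, $H(v)-H(v')$ and $d(v,v')$ are each within $\hat d(v,v')/32+r(v)+r(v')$ of their validation estimates.

Let $v_1,v_2$ be the selected pair, and write $r_s=r(v_s)$ and $d_0=\hat d(v_1,v_2)$. By (3), the function $\Gamma$ corresponding to the output $w$ has $\hat{\mathbb E}\Gamma\ge2d_0/3$. Since $\frac{31}{32}\cdot\frac23-\frac{33}{64}\ge\frac18$,

$$\begin{aligned}\operatorname{risk}(f_w)&=\frac{H(v_1)+H(v_2)+d(v_1,v_2)}2-\mathbb E\Gamma\\&\le\frac{H(v_1)+H(v_2)}2-\frac{d_0}8+r_1+r_2 .\end{aligned}\tag{20}$$

Take any candidate $v$ and put $\omega=\hat H(v)+5r(v)-\max_s\{\hat H(v_s)+5r_s\}$. Comparing the selected pair with $(v,v)$ and with $(v_s,v)$ gives

$$\omega\ge-d_0/16,\qquad \hat d(v_s,v)/16\le d_0/16+\omega_+ .$$

Hence, for $s=1,2$,

$$\begin{aligned}H(v_s)-H(v)+\frac{d(v_s,v)}{64}&\le-\omega+\frac{\hat d(v_s,v)}{16}-3r_s+7r(v)\\&\le\frac{d_0}8-3r_s+7r(v).\end{aligned}$$

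Averaging over $s$ and using (20), we find that every candidate $v$ satisfies

$$\operatorname{risk}(f_w)+\frac{d(v_1,v)+d(v_2,v)}{128}\le R(v).$$

Average this inequality over the two candidates in (19) and use the triangle inequality for $d$. The result is $\operatorname{risk}(f_w)\le L(u)+\epsilon$. The total failure probability is at most $7e^{-k/4}\le7\delta/8$, and $k\le C\ln(1/\delta)$. This proves (7). Inequality (8) follows because $\Delta(u)\le2\Lambda$ when $\|u\|\le B$. ∎

### Proof of Theorem 3

Let $t=\min\{n,M\}$ and $g=\min\{1,B/\sqrt t\}$. Each input $j\in\{1,\dots,t\}$ has probability $1/(2M)$ and two admissible timing sequences, denoted $\pm1$. Set $\phi(j,y)=ye_j/2$, where $e_j$ is the $j$th unit vector, and let an error cost $g$. The remaining probability goes to an input with one admissible sequence. The true labels are given by $\sigma\in\{\pm1\}^t$. The vector $u=g\sum_j\sigma_je_j$ has norm at most $B$ and zero hinge loss.

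Draw $\sigma$ uniformly. Each input $j$ is absent from the sample with probability at least $1/2$, and is then mispredicted with probability $1/2$. The risk thus has mean at least $gt/(8M)$, and it never exceeds $gt/(2M)$. For some $\sigma$, it is therefore at least $gt/(16M)$ with probability at least $1/8>\delta$. Note that $gt=\min\{M,n,B\sqrt n,B\sqrt M\}$.

For the confidence term, use $t=g=1$ and give input 1 the probability $p=\min\{1/2,\ln(1/(4\delta))/(2M)\}$. It is absent from the sample with probability $(1-p)^M\ge e^{-2pM}\ge4\delta$. For one of the two labels, the risk is then at least $p/2$ with probability at least $2\delta$. Since $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$, the larger of the two lower bounds proves the theorem. ∎

## References

[1] J. Keshet, S. Shalev-Shwartz, Y. Singer, and D. Chazan, "A large margin algorithm for speech-to-phoneme and music-to-score alignment," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, 2007.

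[2] D. McAllester, "Generalization bounds and consistency for structured labeling," in *Predicting Structured Data*. MIT Press, 2007.

[3] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang, "Structured prediction theory based on factor graph complexity," in *Proc. NIPS*, 2016.

[4] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proc. COLT*, 2014.

[5] P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani, "Tight generalization bounds for noiseless inverse optimization," arXiv:2605.08866, 2026.

[6] D. van der Hoeven, "Exploiting the surrogate gap in online multiclass classification," in *Proc. NeurIPS*, 2020.

[7] S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki, "Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss," in *Proc. COLT*, 2024.

[8] S. Sakaue, H. Bao, and Y. Cao, "Non-stationary online structured prediction with surrogate losses," arXiv:2510.07086, 2025.

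[9] S. Sakaue, "Tight regret bound for online inverse linear optimization via multiscale matrix weights," arXiv:2609.26978, 2026.

[10] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff, "Optimal and efficient online inverse optimization," arXiv:2610.08735, 2026.

[11] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Proc. NIPS*, 2007.

[12] O. Bousquet and N. Zhivotovskiy, "Fast classification rates without standard margin assumptions," *Inf. Inference*, vol. 10, 2021.

[13] S. Gopi, Y. T. Lee, and D. Liu, "Private convex optimization via exponential mechanism," in *Proc. COLT*, 2022.

[14] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[15] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," in *Proc. FOCS*, 2023.

[16] J. A. Hartigan, "Using subsample values as typical values," *J. Amer. Statist. Assoc.*, vol. 64, 1969.

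[17] U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph," *SIAM J. Comput.*, vol. 35, 2006.

[18] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023, arXiv:2303.14938.

[19] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[20] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[21] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Inf. Comput.*, vol. 82, 1989.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, vol. 30, 2007.

[23] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.
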